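# The Price of Sparsity and Dominance in Non-negative Matrix Factorization under Heavy Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy *Non-negative Matrix Factorization* (NMF) writes a $d\times n$ matrix as $A=BC+N$, where $B,C$ are non-negative and $B$ has $k$ columns. The noise is *heavy* (Bhattacharyya et al., 2016) if its average over every $\delta$ fraction of the columns has $l_1$ norm at most $\varepsilon$. Recovery in this model assumes that each record leans on one basis vector. We ask what assumptions of this kind cost: how large must $k$ be if each record may use only $s$ basis vectors?

For stochastic matrices of large rank $r$, and $s\le\sqrt\delta/\varepsilon$, we show that the worst case is $k=r^{\Theta(\log(2/\delta)/(s\varepsilon^2))}$. The upper bound needs only that $A$ have bounded Shannon capacity $h$. For fixed $\delta$ we determine the whole trade-off, $\ln k=\Theta(h/(s\varepsilon^2)+h/\varepsilon)$. For dense matrices, its case $s=1$ is the weak regularity lemma. We also show that one dominant basis vector per record forfeits the entire gain over hard clustering, however many others are allowed. The basis vectors are obtained by Rao–Blackwellizing short random documents.

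## 1. Introduction

Consider a $d\times n$ matrix $A$ whose columns $A_1,\dots,A_n$, called records, are probability vectors. We call such a matrix *stochastic*. An NMF explains each record as a mixture of $k$ basis vectors, the columns of $B$, with weights given by $C$. A useful explanation has few basis vectors in total and few in each record.

(Bhattacharyya et al., 2016) proposed measuring the residual $N=A-BC$ only through large averages. Their heavy noise condition, with its two small quantities named separately, is

$$\|N\|_\delta:=\max_{|T|\ge\delta n}\frac1{|T|}\Big\|\sum_{j\in T}N_j\Big\|_1\le\varepsilon. \tag{1}$$

They recover $B$ under several assumptions. One of them, adapted from (Bansal et al., 2014), is that every column of $C$ has a dominant entry, of size at least $\alpha$. Later work on latent polytopes (Bhattacharyya & Kannan, 2020; Bhattacharyya et al., 2023) changes the assumptions, but also starts from a planted factorization.

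However, (1) allows every individual column of $N$ to be large. So data with no sparse structure at all may acquire a sparse factorization, if we enlarge $k$ and charge the discrepancy to the noise. We ask by how much $k$ has to grow.

The closest earlier result is the weak regularity lemma (Frieze & Kannan, 1999), since for fixed $\delta$ condition (1) is a bound on the cut norm. If the entries of $A$ are $O(1/d)$, the lemma gives $k=2^{O(1/\varepsilon^2)}$ with one basis vector per record. This is optimal for partitions (Conlon & Fox, 2012). The same lemma gives a sum of $O(1/\varepsilon^2)$ rank-one matrices, and splitting these into $s$ groups divides the exponent by $s$. But the terms are *signed*, as they are in the intersecting communities of (Finkelshtein et al., 2024), so the result is not an NMF. Removing signs can be expensive. Under entrywise error, for example, approximate non-negative rank is not polynomial in approximate rank (Kol et al., 2014). We know of no published bound that improves on $2^{O(1/\varepsilon^2)}$ with non-negative factors, for any $s$.

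**Problem Definition:** Given $A$ and $s$, find the least $k$ such that $A=BC+N$, where $B,C$ are stochastic, each column of $C$ has at most $s$ non-zero entries, and $N$ satisfies (1).

**Contributions:** Throughout, $0<\delta,\varepsilon\le1/2$ and $L=\ln(2/\delta)$.

- **Sparse factorizations.** Every matrix of capacity at most $h$ has such a factorization with $\ln k=O\big(hL/(s\varepsilon^2)+h/(\varepsilon\sqrt\delta)\big)$ (Theorem 1). There is no dependence on $n$ or $d$, and no factorization is assumed to exist beforehand.
- **Optimality.** For $s\le\sqrt\delta L/\varepsilon$, this is tight in $h,s,\delta$ and $\varepsilon$ simultaneously. For fixed $\delta$ it is tight for every $s$, so further basis vectors per record stop helping at $s\approx1/\varepsilon$ (Theorem 2 and Corollary 2).
- **Dominance.** For constant $\alpha$, a dominant entry in each column of $C$ forces $\ln k=\Omega(hL/\varepsilon^2)$ in the worst case, even with no limit on $s$ (Theorem 3).

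## 2. Bounded Capacity covers several data models

View $A$ as a channel from records to words, that is, to rows. Its capacity is

$$\mathrm{cap}(A)=\min_\nu\max_j \mathrm{KL}(A_j\|\nu),$$

where $\nu$ ranges over probability vectors.

**Lemma 1.** *Let $A$ be stochastic.*

- *If $A$ has rank $r$, then $\mathrm{cap}(A)\le\ln r$.*
- *If all entries of $A$ are at most $K/d$, then $\mathrm{cap}(A)\le\ln K$.*

**Low Rank Data:** The first part uses the ordinary rank. The non-negative rank may be far larger.

**Dense Data:** The second part is the setting of weak regularity, and allows full rank.

**Noisy NMF:** A product $BC$ of stochastic factors has capacity at most $\ln k$. Thus closeness to a matrix of small capacity is necessary for any small factorization. Since $\|\cdot\|_\delta$ obeys the triangle inequality, our upper bound also applies to data that are only close to such a matrix, with the two errors added.

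## 3. Sparse NMF model

A decomposition $A=BC+N$ is a *Sparse NMF* if the following three conditions hold.

**S1. Mixtures:** $B$ ($d\times k$) and $C$ ($k\times n$) are stochastic.

**S2. Few Basis Vectors per Record:** Each column of $C$ has at most $s$ non-zero entries.

**S3. Noise:** $\|N\|_\delta\le\varepsilon$.

Let $k_s(A)$ be the least $k$ for which a Sparse NMF exists. The case $s=1$ is hard clustering.

## 4. RBNMF: A construction based on sufficient statistics

Fix $h\ge1$ and $\nu$ with $\mathrm{KL}(A_j\|\nu)\le h$ for all $j$. Rows on which $\nu$ vanishes are zero in $A$, and we delete them. Set

$$w=\Big\lceil\frac{L}{s\varepsilon^2}+\frac{2}{\varepsilon\sqrt\delta}\Big\rceil,\qquad M=\Big\lceil\frac{24e^{6wh}}{(\varepsilon\delta)^2}\Big\rceil,\qquad H=\Big\lceil\frac{2se^{4wh}}{\varepsilon\delta}\Big\rceil.$$

**RBNMF** **Input:** $A,\nu,h,s,\delta,\varepsilon$. **Output:** $B,C$. If $n<M$, return $B=A$ and $C=I$.

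1. **Fit an exponential family.** Keep a list $g_1,\dots,g_m\in\{\pm1\}^d$, initially empty. Put $v(y)=(g_1(y),\dots,g_m(y))$ and $\psi(\theta)=\ln\sum_y\nu(y)e^{\langle\theta,v(y)\rangle}$.

   (a) For each $j$, let $\theta_j\in\mathbb R^m$ maximize $\langle\theta,\mathbb E_{A_j}v\rangle-\psi(\theta)-\frac12\|\theta\|_2^2$. Set $Q_j(y)=\nu(y)e^{\langle\theta_j,v(y)\rangle-\psi(\theta_j)}$.

   (b) If some $T$ witnesses $\|A-Q\|_\delta>\varepsilon$, append a sign vector of $\sum_{j\in T}(A_j-Q_j)$ to the list and return to (a).

2. **Define candidate basis vectors.** Draw $Y_1,\dots,Y_w$ from $\nu$ and $G$ from $\mathcal N(0,wI_m)$, all independently. Let
$$Z=v(Y_1)+\dots+v(Y_w)+G.$$
Let $\pi_0$ be the law of $Z$, and let $b_z\in\mathbb R^d$ be the conditional law of $Y_1$ given $Z=z$.

3. **Draw codebooks.** For each $(i,\tau)\in[2M]\times[s]$, draw a list of $H$ independent samples $z$ from $\pi_0$. The $2MsH$ vectors $b_z$ are the columns of $B$.

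4. **Assign basis vectors to records.** Define
$$\Lambda_j(z)=\langle\theta_j,z\rangle-w\psi(\theta_j)-\tfrac w2\|\theta_j\|_2^2,\qquad \varphi_j(z)=\min\Big\{1,\Big(1-\frac{\Lambda_j(z)}{4wh}\Big)_+\Big\}.$$

   (a) Split the records into batches of sizes between $M$ and $2M$.

   (b) Suppose $j$ is the $i$th record of its batch. For each $\tau\in[s]$, scan codebook $(i,\tau)$, accepting an entry $z$ with probability $\varphi_j(z)e^{\Lambda_j(z)-4wh}$, using fresh coins. Give weight $1/s$ to the first accepted entry, or to an arbitrary entry if none is accepted.

**Theorem 1.** *If $A$ is stochastic and $\mathrm{cap}(A)\le h$, where $h\ge1$, then for every $s\ge1$,*

$$\ln k_s(A)=O\Big(\frac{hL}{s\varepsilon^2}+\frac{h}{\varepsilon\sqrt\delta}\Big).$$

All proofs are in the Supplement. For dense matrices the theorem gives a regularity lemma.

**Corollary 1.** *Let $W\in[0,1]^{d\times n}$ and $s\le1/\varepsilon$. There are $s$ non-negative matrices, each with $2^{O(1/(s\varepsilon^2))}$ distinct columns, whose average $W'$ satisfies $|\sum_{(y,j)\in S\times T}(W-W')_{yj}|\le\varepsilon dn$ for all $S,T$.*

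**Intuition for the construction.** The word frequencies of a $w$-word document drawn from a record are unbiased. They fluctuate by $1/\sqrt w$ against any fixed sign vector, and they carry only $wh$ nats about the record. This suggests using $e^{O(wh)}$ documents as basis vectors and averaging $s$ of them per record, for an error of $1/\sqrt{sw}$.

That attempt fails when $d$ is large. The documents cover only a small part of the vocabulary, and $T=[n]$ exposes this. So we replace each document by its conditional expectation given a sufficient statistic. Sufficiency makes the resulting vector the same for all records. Conditioning keeps it non-negative and unbiased, and cannot increase its fluctuations. The Gaussian term limits what $Z$ reveals about any one word, which spreads $b_Z$ over the vocabulary.

**Discussion:** Step 1 is a boosting proof of regularity in the manner of (Trevisan et al., 2009; Lee et al., 2015), with a regularized maximum entropy fit (Dudík et al., 2007). Conditioning on a sufficient statistic is the Rao–Blackwell argument (Blackwell, 1947). Random codebooks and rejection sampling come from (Wyner, 1975; Harsha et al., 2010), and sparsifying by averaging samples is Maurey's method (Pisier, 1981).

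The new ingredient is the choice of basis vectors in Step 2. Applying Maurey's method to an ordinary NMF would not suffice. It raises the inner dimension to the power $1/(s\varepsilon^2)$, and that dimension can already be $e^{\Omega(h/\varepsilon)}$ by Theorem 2(b) below. The exponent would then be $h/(s\varepsilon^3)$.

## 5. Optimality of the trade-off

In this section $c>0$ is a sufficiently small absolute constant.

### 5.1. Sparse coefficients

**Theorem 2.** *Let $\varepsilon\le c$.*

*(a) For each integer $K\ge2$ there is a stochastic $A$, with capacity at most $\ln K$ and at most $KL/\varepsilon^2$ rows, such that $k_s(A)\ge K^{cL/(s\varepsilon^2)}$ for all $s\le cL/\varepsilon^2$. This holds even if $B,C$ may be arbitrary real matrices.*

*(b) For each integer $t\ge1$ there is a stochastic $A$, with capacity at most $t$ and rank at most $\varepsilon^{-4t}$, such that $k_s(A)\ge e^{ct/\varepsilon}$ for all $s$.*

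**Corollary 2.** *Let $\varepsilon\le c$, $h\ge1$ and $r\ge(L/\varepsilon^2)^2$. The largest value of $k_s(A)$ over each class of stochastic matrices is as follows. The implied constants are absolute, except in the last row, where they depend on $\delta$.*

| Class | Range | Largest $k_s(A)$ |
|---|---|---|
| rank at most $r$ | $s\le\sqrt\delta L/\varepsilon$ | $r^{\Theta(L/(s\varepsilon^2))}$ |
| capacity at most $h$ | $s\le\sqrt\delta L/\varepsilon$ | $\exp\Theta(hL/(s\varepsilon^2))$ |
| capacity at most $h$ | fixed $\delta$, every $s$ | $\exp\Theta(h/(s\varepsilon^2)+h/\varepsilon)$ |

The hard matrix for the first row has at most $r$ rows, so it has an exact NMF of inner dimension at most $r$. In this range of $s$, then, ordinary rank and non-negative rank give the same worst-case exponent, up to a constant factor.

### 5.2. Dominant coefficients

**Theorem 3.** *Let $0<\alpha\le1$, $\varepsilon\le c\alpha$, and let $K\ge2$ be an integer. There is a stochastic $A$, with capacity at most $\ln K$ and at most $KL/\varepsilon^2$ rows, with the following property. If $A=BC+N$ satisfies **S1** and **S3**, and every column of $C$ has an entry at least $\alpha$, then*

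$$k\ge\tfrac12K^{c\alpha^3L/\varepsilon^2}.$$

For constant $\alpha$ this is the order of the exponent for hard clustering in Corollary 2. The freedom to distribute the remaining weight $1-\alpha$ saves at most a constant factor in it.

## 6. Conclusion

Under heavy noise, allowing $s$ basis vectors per record divides the logarithm of the required $k$ by $s$, up to constants. For fixed $\delta$ this continues until $s$ reaches about $1/\varepsilon$. Requiring a dominant basis vector removes the gain.

Three questions remain open. For $s>\sqrt\delta L/\varepsilon$ we have not determined the dependence on $\delta$. We do not know whether $\alpha^3$ is the right dependence as $\alpha\to0$. Finally, Theorem 1 is an existence result, and we do not know how to find the factorization in time polynomial in $n,d$ and the stated bound on $k$.

---

# Supplement

## A. Preliminaries

Below, $g$ ranges over $\{\pm1\}^d$. We use four standard facts.

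**(F1) Gibbs' inequality.** $\mathbb E_pf-\ln\mathbb E_\nu e^f\le\mathrm{KL}(p\|\nu)$.

**(F2) Hoeffding's lemma.** If $|X|\le1$, then $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2/2}$.

**(F3) Symmetrization and contraction** (Ledoux & Talagrand, 1991). Let $\xi_j$ be independent bounded random vectors, $\sigma_j$ independent uniform signs, and $f$ a 1-Lipschitz function with $f(0)=0$. Then

$$\mathbb E\max_g\sum_j\big[f(\langle g,\xi_j\rangle)-\mathbb Ef(\langle g,\xi_j\rangle)\big]\le2\,\mathbb E\Big\|\sum_j\sigma_j\xi_j\Big\|_1.$$

**(F4) Counting level sets** (Wenocur & Dudley, 1981; Sauer, 1972). Fix a real $a$. As $p$ ranges over a subspace of $\mathbb R^d$ of dimension at most $s$, there are at most $(d+1)^s$ distinct sets $\{y:p(y)>a\}$.

We also need two properties of (1). Taking $g$ to be a sign vector of the sum over $T$ shows that, for any $a\ge0$,

$$\|N\|_\delta\le a+\frac1{\delta n}\max_g\sum_j(\langle g,N_j\rangle-a)_+. \tag{2}$$

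Next, if $\|N\|_\delta\le\varepsilon$, then every $T\subseteq[n]$ satisfies

$$\Big\|\sum_{j\in T}N_j\Big\|_1\le5\varepsilon\max(|T|,\delta n). \tag{3}$$

To see this when $0<|T|<\delta n$, choose $U$ disjoint from $T$ with $|U|=\lceil\delta n\rceil\le2\delta n$. This is possible because $\delta\le1/2$. Apply (1) to $U$ and to $T\cup U$.

**Proof of Lemma 1.** Choose $r$ columns spanning a parallelepiped of maximum volume, and let $\nu$ be their average. By Cramer's rule, each column is a combination of these with coefficients in $[-1,1]$. Hence $A_j\le r\nu$ entrywise, and $\mathrm{KL}(A_j\|\nu)\le\ln r$. For the second part take $\nu$ uniform. □

## B. Proof of Theorem 1

**Lemma 2.** *Step 1 stops with $\|A-Q\|_\delta\le\varepsilon$ and $m\le w^2h$. For every $j$,*

$$\mathrm{KL}(Q_j\|\nu)+\|\theta_j\|_2^2\le h,\qquad Q_j\le e^{2wh}\nu.$$

*Proof.* Let $V_j$ be the maximum in Step 1(a). By (F1), $0\le V_j\le h$.

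Suppose $g$ is appended, and put $a_j=\langle g,A_j-Q_j\rangle$. Keep the old coordinates of $\theta_j$ and give the new one the value $u$. By (F2), the objective grows by at least $ua_j-u^2$. So $V_j$ grows by at least $a_j^2/4$.

The mean of $a_j$ over $T$ exceeds $\varepsilon$, so $\frac1n\sum_ja_j^2\ge\delta\varepsilon^2$. Each round therefore raises the mean of the $V_j$ by at least $\delta\varepsilon^2/4$. This gives $m\le4h/(\delta\varepsilon^2)\le w^2h$.

At the maximum, $\mathbb E_{A_j}v-\mathbb E_{Q_j}v=\theta_j$. Hence, by (F1),

$$\mathrm{KL}(Q_j\|\nu)=\langle\theta_j,\mathbb E_{A_j}v\rangle-\psi(\theta_j)-\|\theta_j\|_2^2\le h-\|\theta_j\|_2^2.$$

Finally $|\langle\theta_j,v(y)\rangle|\le\sqrt{hm}\le wh$ for all $y$, and so also $|\psi(\theta_j)|\le wh$. □

Let $\mathbb P_0$ denote the experiment in Step 2. Let $\mathbb P_j$ be the same experiment with $Y_i\sim Q_j$ and $G\sim\mathcal N(w\theta_j,wI_m)$. With $\ell_j=\ln(Q_j/\nu)$, we have

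$$\ln\frac{d\mathbb P_j}{d\mathbb P_0}=\sum_{i=1}^w\ell_j(Y_i)+\langle\theta_j,G\rangle-\frac w2\|\theta_j\|_2^2=\Lambda_j(Z). \tag{4}$$

The likelihood ratio depends only on $Z$. Therefore $b_Z$ is the conditional law of $Y_1$ given $Z$ under *every* $\mathbb P_j$.

Write $\|x\|_\nu^2=\sum_yx(y)^2/\nu(y)$. By Cauchy–Schwarz, $\|x\|_1\le\|x\|_\nu$.

**Lemma 3.** *For all $j,g$ and real $\lambda$,*

$$\mathbb E_jb_Z=Q_j,\qquad \mathbb E_je^{\lambda\langle g,b_Z-Q_j\rangle}\le e^{\lambda^2/(2w)},\qquad \mathbb E_j\|b_Z\|_\nu^2\le e^{6wh}.$$

*Proof.* The first claim is the tower property. Since $Z$ is symmetric in the $Y_i$,

$$\langle g,b_Z\rangle=\mathbb E_j\Big[\frac1w\sum_ig(Y_i)\,\Big|\,Z\Big].$$

Jensen's inequality and (F2) now give the second claim.

For the third we may assume $m\ge1$, as otherwise $b_Z=\nu$. Under $\mathbb P_j$, let $f$ be the density of $Z$ and $f_y$ its density given $Y_1=y$. Bayes' rule gives $b_z(y)=Q_j(y)f_y(z)/f(z)$. By Lemma 2,

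$$\mathbb E_j\|b_Z\|_\nu^2\le e^{2wh}\,\mathbb E_j\sum_y\frac{b_Z(y)^2}{Q_j(y)}=e^{2wh}\sum_yQ_j(y)\int\frac{f_y^2}{f}.$$

Let $\gamma_a$ be the density of $\mathcal N(a,wI_m)$, and put $U=w\theta_j+\sum_{i\ge2}v(Y_i)$. Then $f_y=\mathbb E_j\gamma_{v(y)+U}$ and $f=\mathbb E_j\gamma_{v(Y_1)+U}$. The function $(p,q)\mapsto p^2/q$ is jointly convex, and $\int\gamma_a^2/\gamma_{a'}=e^{\|a-a'\|_2^2/w}$. Thus

$$\int f_y^2/f\le e^{4m/w}\le e^{4wh}.\qquad□$$

Step 4 uses $\varphi_j$ to cut off large likelihood ratios. This may remove a constant fraction of the probability. The next lemma shows that, because the cut-off is gradual, it causes a bias of only $O(1/w)$.

**Lemma 4.** *Record $j$ accepts a sample from $\pi_0$ with probability at least $e^{-4wh}/2$. The law $\pi_j$ of an accepted sample satisfies, for all $g$ and $\lambda\ge0$,*

$$\mathbb E_{\pi_j}e^{\lambda\langle g,b_Z-Q_j\rangle}\le e^{\lambda\varepsilon+\lambda^2/w},\qquad\mathbb E_{\pi_j}\|b_Z\|_\nu^2\le2e^{6wh}.$$

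*Proof.* The acceptance rule is a valid probability, because $\varphi_j$ vanishes when $\Lambda_j\ge4wh$.

By (4) and Lemma 2,

$$\mathbb E_j\Lambda_j=w\,\mathrm{KL}(Q_j\|\nu)+\tfrac w2\|\theta_j\|_2^2\le wh.$$

Since $xe^{-x}\le1/e$, the negative part satisfies $\mathbb E_j(\Lambda_j)_-=\mathbb E_0[e^{\Lambda_j}(\Lambda_j)_-]\le1/e$. So $\mathbb E_j(\Lambda_j)_+\le2wh$, and

$$p_j:=\mathbb E_j\varphi_j(Z)\ge1-\frac{\mathbb E_j(\Lambda_j)_+}{4wh}\ge\frac12.$$

By (4), the acceptance probability is $p_je^{-4wh}$. Also, $\pi_j$ has density $\varphi_j/p_j\le2$ with respect to the law of $Z$ under $\mathbb P_j$. With Lemma 3, this proves the first and last claims.

To bound the bias, let $\bar\varphi(y)=\mathbb E_j[\varphi_j(Z)\mid Y_1=y]$. Then

$$\mathbb E_{\pi_j}b_Z(y)=\frac{\mathbb E_j[\varphi_j(Z)\mathbf 1_{Y_1=y}]}{p_j}=\frac{Q_j(y)\bar\varphi(y)}{p_j}.$$

By (4), $\Lambda_j(Z)$ is $\ell_j(Y_1)$ plus a variable independent of $Y_1$. Hence

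$$|\bar\varphi(y)-\bar\varphi(y')|\le\frac{|\ell_j(y)-\ell_j(y')|}{4wh}.$$

The argument used for $(\Lambda_j)_-$ also gives $\mathbb E_{Q_j}|\ell_j|\le h+2/e\le2h$. Since $p_j=\mathbb E_{Q_j}\bar\varphi$,

$$\|\mathbb E_{\pi_j}b_Z-Q_j\|_1=\frac{\mathbb E_{Q_j}|\bar\varphi-p_j|}{p_j}\le2\cdot\frac{2\,\mathbb E_{Q_j}|\ell_j|}{4wh}\le\frac2w\le\varepsilon.$$

Now put $X=\langle g,b_Z-Q_j\rangle$. The quantity $e^{\lambda X}-1-\lambda X$ is non-negative, so its mean under $\pi_j$ is at most twice its mean under $\mathbb P_j$. By Lemma 3,

$$\mathbb E_{\pi_j}e^{\lambda X}\le1+\lambda\varepsilon+2\big(e^{\lambda^2/(2w)}-1\big)\le\lambda\varepsilon+e^{\lambda^2/w}\le e^{\lambda\varepsilon+\lambda^2/w}.\qquad□$$

**Proof of Theorem 1.** Since $k_s$ is non-increasing in $s$, we may assume $s\le\lceil L/\varepsilon^2\rceil$. Beyond that value the second term of the claimed bound dominates. The output has $k\le2MsH$, so

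$$\ln k\le10wh+O(\ln(1/(\varepsilon\delta)))=O(wh).$$

We show that some outcome has noise at most $8\varepsilon$. Running the construction with $\varepsilon/8$ then proves the theorem. We may assume $n\ge M$.

First extend each codebook to an infinite i.i.d. sequence. Record $j$ then obtains independent samples $Z_{j1},\dots,Z_{js}$ from $\pi_j$. Let $\Xi$ be the matrix with columns

$$\xi_j=\frac1s\sum_\tau b_{Z_{j\tau}}-Q_j.$$

Take $\lambda=L/\varepsilon$. Since $sw\ge L/\varepsilon^2$, Lemma 4 gives

$$\mathbb Ee^{\lambda\langle g,\xi_j\rangle}\le e^{\lambda\varepsilon+\lambda^2/(sw)}\le e^{2L}.$$

Using $x_+\le e^{\lambda x}/\lambda$, we obtain

$$\mathbb E(\langle g,\xi_j\rangle-3\varepsilon)_+\le e^{-L}/\lambda\le\varepsilon\delta.$$

Lemmas 2 and 4 also give $\mathbb E\|\xi_j\|_\nu^2\le4e^{6wh}+2e^{2wh}\le6e^{6wh}$.

Records in one batch $J$ use different codebooks, so their $\xi_j$ are independent. We have

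$$\mathbb E\Big\|\sum_{j\in J}\sigma_j\xi_j\Big\|_1\le\Big(\sum_{j\in J}\mathbb E\|\xi_j\|_\nu^2\Big)^{1/2},$$

so (F3) gives

$$\mathbb E\max_g\frac1{|J|}\sum_{j\in J}(\langle g,\xi_j\rangle-3\varepsilon)_+\le\varepsilon\delta+2\sqrt{6e^{6wh}/M}\le2\varepsilon\delta.$$

A maximum of sums is at most the sum of the maxima. So the same bound holds with $[n]$ in place of $J$, and no independence between batches is needed. By (2), $\mathbb E\|\Xi\|_\delta\le5\varepsilon$.

Finally, cut the codebooks back to length $H$. The position of a first accepted entry has mean at most $2e^{4wh}$. By Markov's inequality, a given record is affected with probability at most $2se^{4wh}/H\le\varepsilon\delta$. An affected column changes by at most $2$ in $l_1$ norm, so this adds at most $2\varepsilon$ to the expected value of $\|\cdot\|_\delta$. Together with Lemma 2,

$$\mathbb E\|A-BC\|_\delta\le\varepsilon+5\varepsilon+2\varepsilon=8\varepsilon.\qquad□$$

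**Proof of Corollary 1.** Stack $W/d$ on top of the matrix with entries $(1-W_{yj})/d$. The result is stochastic and has capacity at most $\ln2$. Apply the construction with $h=1$, $\delta=1/2$ and target noise $\varepsilon/5$. Its output $BC$ is an average of $s$ matrices whose columns are columns of $B$. Keep their top halves, multiply by $d$, and use (3). □

## C. Proofs of the lower bounds

The first lemma shows that heavy noise cannot hide much of a short record. Its block argument is from (Montgomery-Smith, 1990). The length $L/\varepsilon^2$ at which it stops being useful also appears in the extractor bound of (Radhakrishnan & Ta-Shma, 2000).

**Lemma 5.** *If $\|N\|_\delta\le\varepsilon$, then in at least half of the columns every set of at most $m$ entries has absolute sum at most $\beta:=2000\,\varepsilon\sqrt{1+3m/L}$.*

*Proof.* Suppose column $j$ has at most $m$ entries with absolute sum exceeding $\beta$. Split them into $q=\lceil L/3\rceil$ blocks, each of size at most $1+3m/L$. By Cauchy–Schwarz, the $l_2$ norms of the blocks sum to more than $2000\varepsilon$.

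Choose $g$ uniformly. By the Paley–Zygmund inequality and symmetry, the signed sum on a block is at least half its $l_2$ norm with probability at least $3/32>e^{-3}$. The signed sum on the remaining rows is non-negative with probability at least $1/2$. These events are independent, so

$$\Pr[\langle g,N_j\rangle>1000\varepsilon]\ge e^{-3q}/2\ge\delta/(4e^3).$$

If more than half of the columns were of this kind, some $g$ would satisfy $\langle g,N_j\rangle>1000\varepsilon$ on a set $T$ with $|T|\ge\delta n/200$. This contradicts (3). □

Define the matrix $A^{K,m}$ as follows. Its records are the strings $x\in[K]^m$ and its rows are the pairs $(i,a)\in[m]\times[K]$. Column $x$ is uniform on $S_x=\{(i,x_i):i\in[m]\}$. By Lemma 1 the capacity is at most $\ln K$.

**Proof of Theorem 2(a).** Take $A=A^{K,m}$ with $m=\lfloor c_1L/\varepsilon^2\rfloor$. Choose the absolute constant $c_1$ small, and then $c$ small. This ensures $m\ge\max(1000,8s)$. By Lemma 5, it also ensures that at least half of the records are *good*, meaning that any $2m$ or fewer entries of $N_x$ have absolute sum at most $1/100$.

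Let $D_x=\{y:(BC)_{yx}>1/(2m)\}$. Every row in $D_x\triangle S_x$ has $|N_{yx}|\ge1/(2m)$. So good records satisfy $|D_x\triangle S_x|\le m/50$.

Two good records with the same set $D_x$ therefore differ in at most $m/50$ positions. A Hamming ball of that radius has at most $2^{0.15m}K^{m/50}\le K^{m/4}$ points. So there are at least $K^{3m/4}/2\ge K^{m/2}$ distinct sets $D_x$.

The columns of $BC$ lie in a union of at most $k^s$ subspaces of dimension at most $s$. They also lie in a single subspace of dimension at most $k$. By (F4),

$$k^s(mK+1)^s\ge K^{m/2},\qquad(mK+1)^k\ge K^{m/2}.$$

The second inequality gives $k\ge m/(4+2\log_2m)\ge\sqrt m$. Hence $mK+1\le k^2K^2$, and the first inequality gives

$$3\ln k\ge\Big(\frac m{2s}-2\Big)\ln K\ge\frac{m}{4s}\ln K.\qquad□$$

**Proof of Theorem 2(b).** This is a robust form of a common information bound (Wyner, 1975). Put $m_0=\lfloor1/(9\varepsilon^2)\rfloor$ and $m=tm_0$. Index records by $x\in\{\pm1\}^m$ and rows by $y\in\{\pm1\}^m$. Split the coordinates into $t$ blocks of size $m_0$. Let $R_a(x,y)$ be the inner product on block $a$, divided by $\sqrt{m_0}$, and set

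$$A_{yx}=2^{-m}\prod_{a=1}^t\frac{(1+R_a(x,y))^2}{2}.$$

The rank is at most $(m_0+1)^{2t}\le\varepsilon^{-4t}$. For fixed $x$ and uniform $y$, the $R_a$ are independent and symmetric, with second moment $1$ and fourth moment at most $3$. It follows that:

- $A$ is stochastic.
- By Jensen's inequality, the divergence of a column from uniform is at most $t\ln\big(\mathbb E(1+R_1)^4/4\big)\le t\ln2.5\le t$.
- Under column $x$, each $x_iy_i$ has mean $1/\sqrt{m_0}\ge3\varepsilon$.

Take any factorization satisfying **S1** and **S3**. Draw a uniform record $X$, then $I\sim C_X$, then $Y\sim B_I$. Applying (1) to the two halves $\{x:x_i=\pm1\}$ gives $\mathbb EX_iY_i\ge2\varepsilon$. Applying it to all records shows that the law of $Y$ is within $\varepsilon$ of uniform in $l_1$.

Put $u_l=\mathbb E[X\mid I=l]$ and $u'_l=\mathbb E[Y\mid I=l]$. Since $X$ and $Y$ are independent given $I$,

$$2\varepsilon m\le\mathbb E\langle u_I,u'_I\rangle\le\tfrac12\big(\mathbb E\|u_I\|_2^2+\mathbb E\|u'_I\|_2^2\big). \tag{5}$$

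Let $F(y)=\max_l\,(2\langle y,u'_l\rangle-\|u'_l\|_2^2)_+$, which lies in $[0,m]$. For uniform $y$, (F2) gives $\mathbb Ee^{F/2}\le k+1$, so $\mathbb EF\le2\ln(k+1)$. Therefore

$$\mathbb E\|u'_I\|_2^2=\mathbb E\big[2\langle Y,u'_I\rangle-\|u'_I\|_2^2\big]\le\mathbb EF(Y)\le2\ln(k+1)+\varepsilon m.$$

The same bound holds for $u_I$, as $X$ is uniform. By (5), $\ln(k+1)\ge\varepsilon m/2\ge t/(36\varepsilon)$. This proves the claim for small $c$. □

**Proof of Corollary 2.** When $s\le\sqrt\delta L/\varepsilon$, the first term in Theorem 1 dominates. That theorem and Lemma 1 give all the upper bounds.

For the lower bounds, note that $s\le L/\varepsilon$ implies $s\le cL/\varepsilon^2$. For the first row, use Theorem 2(a) with $K=\lfloor r\varepsilon^2/L\rfloor\ge\lfloor\sqrt r\rfloor$. For the second row, and for the third when $s\le1/\varepsilon$, use it with $K=\lfloor e^h\rfloor$. For the third row when $s>1/\varepsilon$, use Theorem 2(b) with $t=\lfloor h\rfloor$. □

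**Proof of Theorem 3.** Take $A=A^{K,m}$ with $m=\lfloor c_1\alpha^2L/\varepsilon^2\rfloor$, and write $P=BC$. For small $c_1$ and $c$, Lemma 5 shows that at least half of the records satisfy $\sum_{y\in S_x}|N_{yx}|\le\alpha/8$.

Fix such a record. Both $P_x$ and $A_x$ are probability vectors, so

$$\|(P_x-A_x)_+\|_1=\|(A_x-P_x)_+\|_1\le\alpha/8.$$

Its dominant basis vector $b$ satisfies $\alpha b\le P_x$ entrywise. Hence $\sum_y\min(\alpha b(y),A_x(y))\ge7\alpha/8$, that is,

$$\Gamma_b(x):=\sum_{i=1}^m\min\{\alpha m\,b(i,x_i),1\}\ge7\alpha m/8.$$

Now fix $b$ and let $x$ be uniform. The summands of $\Gamma_b$ are independent, lie in $[0,1]$, and have total mean at most $\alpha m/K$. Since $K^u\le1+(K-1)u$ on $[0,1]$,

$$\mathbb EK^{\Gamma_b}\le e^{(1-1/K)\alpha m}\le K^{3\alpha m/4}.$$

The last step uses $1-1/K\le\frac34\ln K$ for $K\ge2$. By Markov's inequality, $\Gamma_b(x)\ge7\alpha m/8$ for at most a $K^{-\alpha m/8}$ fraction of the records. The $k$ basis vectors must together cover half of the records, so $k\ge\frac12K^{\alpha m/8}$. □
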